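# How Many Local Epochs Are Free? Tight Round Bounds for Federated Learning with Example-Level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Federated Learning (FL), $k$ clients with $n$ examples each train a model in $R$ rounds, and everything the server sees must be differentially private. Bhaskar et al. argue that one local epoch per round is optimal, and that the cost of privacy disappears as clients are added. We determine how far these conclusions can be pushed for convex Lipschitz losses.

We prove that in high dimension every private protocol has excess risk $\Omega(1/(R\sqrt n))$ on i.i.d. data. This holds with unlimited local computation, messages of unlimited length, and exponentially many clients. With polynomially many clients and $E$ local epochs per round, we attain $O(1/(R\sqrt n)+1/\sqrt{nER})$, which is optimal up to a constant factor. So for a fixed total of $T=ER$ epochs, every $E\le\sqrt T$ is as good as $E=1$, and beyond this threshold the best possible error grows linearly in $E$.

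**Keywords:** Differential Privacy · Federated Learning · Lower Bounds

## 1 Introduction

*Federated Learning* [2] alternates between training at the clients and aggregation at a server. If the clients are hospitals that do not trust the server, their messages must protect every patient record. The designer then has to decide how many clients to recruit and how much work they should do between aggregations.

Bhaskar et al. [1] study both decisions for DP-SGD [3] combined with FedAvg. Their Theorem 2 recommends $E=1$, because an upper bound on the damage done by private training is linear in $E$. Their Theorem 3 states that the excess risk is below $l$ with probability $1-O(1/(l^2k))$. Its proof models each local solution as an unbiased estimate of the optimum. Neither argument says what a different protocol could achieve.

Our goal is a bound for all private protocols. Without privacy there is no obstacle: the clients upload their data in one round and the server attains excess risk $O(1/\sqrt{kn})$. We show that privacy alone creates an error floor, and we find its exact order.

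### Our Contributions

- **An error floor.** Every $(\epsilon,\delta)$-private $R$-round protocol with $\delta\le1/(40kn)$ has excess risk $\Omega(1/(R\sqrt n))$ in dimension $d=O(R^4(n+\log(kR(1+\epsilon))))$ (Theorem 1). The floor loses no logarithmic factor in $k$.
- **The exact effect of local epochs.** With many clients, the minimax excess risk for a fixed $T=ER$ is
$$\Theta\Big(\frac1{\sqrt{nT}}\cdot\max\Big\{1,\frac E{\sqrt T}\Big\}\Big)$$
(Theorem 2 and Corollary 2).
- **The rounds needed for the optimal risk.** The optimal private excess risk $\alpha^*$ is attained in $O(1/(\alpha^*\sqrt n)+\log 2n)$ rounds on i.i.d. data (Theorem 3), compared with $\tilde O(1/\alpha^*)$ in [5]. For heterogeneous data, we show that the round complexities in [5] are optimal up to logarithms in high dimension (Corollary 1).

## 2 Related Work

**Table 1: Comparison of lower bounds on interaction in convex learning**

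| Reference | Protocols covered | Rounds covered |
|---|---|---|
| [5], [8] | zero-respecting or span-based | any |
| [6], [9], [10] | restricted to a given oracle | any |
| [7] | all locally private protocols, $n=1$ | one |
| **This paper** | **all private protocols, any $n$** | **any** |

**Differential Privacy in Federated Learning.** Lowy and Razaviyayn [4] found the optimal excess risk with an untrusted server, up to logarithms. The closest work is by Gao, Lowy, Zhou and Wright [5]. They reach this risk in fewer rounds, even for heterogeneous data, and leave open a rigorous round lower bound for private algorithms and Lipschitz losses. Other recent lower bounds concern gradient evaluations [11], communicated bits [12] or statistical error [13].

**Lower Bounds on Interaction.** Table 1 lists the earlier results. Our instance descends from the chain functions of [8, 14], which hide information only from restricted algorithms. We also use three known ideas: pointer chasing, which was applied to local privacy in [15]; counting the possible views of a player [16]; and max-information for independent inputs [17]. The new ingredients are a convex embedding of a pointer chase whose pointers are split across examples, and random erasures that turn privacy into a bound on the progress per round.

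**Local Proximal Steps.** Our upper bounds combine minibatch-prox [18], gradient sliding [19], acceleration with stochastic and inexact gradients [20, 21], and localization [22]. Palenzuela et al. [23] use a related method to obtain error $O(1/R)$ in non-private, non-smooth FL.

## 3 Preliminaries

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The loss $\mathcal L(\theta;z)$ is convex and 1-Lipschitz in $\theta\in\mathbb R^d$. The risk is $F(\theta)=\mathbb E_{z\sim\mathcal D}\mathcal L(\theta;z)$, and the excess risk is $F(\theta)-\min_{\mathbb B}F$. The letter $C$ denotes absolute constants.

### 3.1 Federated Learning

Client $c\in[k]$ holds a dataset $D_c$ of $n$ examples. Unless stated otherwise, all examples are i.i.d. from $\mathcal D$.

**Definition 1 (Protocol).** The transcript $H_0$ consists of public coins. In round $r\in[R]$, each client $c$ independently draws a message from a distribution determined by $(D_c,H_{r-1})$. These messages are appended to form $H_r$. The output $\hat\theta\in\mathbb B$ is a function of $H_R$.

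Messages may lie in any standard Borel space. Private memory adds no power, since a client can resample it given its data and the transcript.

An *$E$-epoch protocol* is one in which each client accesses its data only through at most $nE$ calls per round. A call returns the value and a subgradient of one example's loss at a chosen point. This covers the local training in [1].

### 3.2 Differential Privacy

**Threat Model.** As in [1], the server is the adversary and sees every message.

**Definition 2 (Example-level privacy).** A protocol is $(\epsilon,\delta)$-private if replacing one example of one client changes the law $P$ of $H_R$ to a law $P'$ with $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$.

For upper bounds we assume $\epsilon\le1$ and $0<\delta\le1/2$, and put $s=\sqrt{2\ln(1.25/\delta)}/\epsilon\ge1$. Adding $\mathcal N(0,b^2s^2I)$ to a vector of sensitivity $b$ is $(\epsilon,\delta)$-private [24].

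## 4 Analysis of Private Federated Learning

We first construct a learning problem whose solution is a path in a tree. We then show that a private protocol discovers at most one edge of the path per round. Finally, we draw the consequences for the numbers of clients, epochs and rounds.

### 4.1 A Hard Learning Problem

Each example will have a *type*. Let $t\le n$ bound the number of distinct types held by one client. We take $t=n$ except in Corollary 1. Set
$$m=R+2,\qquad N=9t,\qquad \eta=\frac1{320m},\qquad \rho=\frac1{\sqrt m},$$
$$M=2k^24^n(n+1)(\epsilon+1),\qquad q=\max\{512,\lceil(40kRM)^{1/t}\rceil\}.$$

**The tree.** A word in $[q]^N$ agrees in at least $N/3$ positions with at most $2^Nq^{6t}\le q^{7t}$ words. Greedy selection therefore gives a code $X\subset[q]^N$ of size $q^{2t}$ whose words pairwise agree in fewer than $N/3$ positions.

Consider the tree whose nodes at depth $j\in\{0,\dots,m\}$ are the sequences in $X^j$. Let $V$ be its set of internal nodes. Write $v^-$ for the parent of $v$, with the root as its own parent. A labeling $\pi:V\to X$ determines a path: $v_0$ is the root and $v_{j+1}=(v_j,\pi(v_j))$.

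An example of type $i$ will contain only the $i$-th symbols of labels. A client thus has at most $q^t$ possible views of a label, although there are $q^{2t}$ labels.

**Claim 1.** In dimension $O(m^4t\log q)$, there are disjoint blocks of coordinates indexed by $[m]\times[N]$, and unit vectors $e(v,i,b)$ for $(v,i,b)\in V\times[N]\times[q]$, with the following properties.

1. If $v$ has depth $j$, then $e(v,i,b)$ is entrywise nonnegative and supported on block $(j+1,i)$.
2. For a node $w=(v,x)$, define the unit vector $U(w)=N^{-1/2}\sum_ie(v,i,x_i)$. For distinct $w,w'$ of equal depth, $\langle U(w),U(w')\rangle$ is at most $1/3+\eta$ if they are siblings, and at most $\eta$ otherwise.

**Proof.** Let each block consist of $\ell=\lceil3m\ln q/\eta\rceil$ groups of $2/\eta$ coordinates. Give $e(v,i,b)$ the entry $\ell^{-1/2}$ at one uniformly random coordinate of each group, with all choices independent.

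Fix $w\ne w'$. The indices $i$ at which they use the same triple $(v,i,b)$ contribute at most $1/3$ to the inner product, and there are no such indices unless they are siblings. The other indices contribute $Y/(N\ell)$, where $Y$ is stochastically dominated by $\mathrm{Bin}(N\ell,\eta/2)$. By Chernoff's bound,
$$\mathbb P(Y>\eta N\ell)\le e^{-\eta N\ell/6}<q^{-4tm}.$$
There are at most $q^{4tm}$ pairs, so some choice works for all of them. The dimension is $2mN\ell/\eta$. ∎

**The loss.** Put $A_w(\theta)=\langle U(w),\theta\rangle$ for non-root nodes and $A_{\rm root}(\theta)=\rho$. Define the *target* of $v\in V$ by
$$G_v(\theta)=\tfrac32A_v(\theta)-\tfrac12A_{v^-}(\theta)-2\eta\rho .$$
An example is a pair $z=(i,\sigma)$ consisting of a type $i\in[N]$ and a table $\sigma:V\to[q]\cup\{\bot\}$. Its loss is
$$\mathcal L(\theta;z)=\frac1{2\sqrt m}\sum_{j=0}^{m-1}\ \max_{v\in X^j:\ \sigma(v)\ne\bot}\Big[\frac{G_v(\theta)}{\sqrt N}-\langle e(v,i,\sigma(v)),\theta\rangle\Big]_+ ,$$
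where an empty maximum is zero.

The loss is convex. Each affine piece of term $j$ has gradient components on levels $j+1$, $j$ and $j-1$, of norms at most $1$, $3/(2\sqrt N)$ and $1/(2\sqrt N)$. Different levels are orthogonal, so the sum over $j$ is $\sqrt m(1+2/\sqrt N)$-Lipschitz. Hence $\mathcal L$ is 1-Lipschitz.

The parent term in $G_v$ is there because siblings can overlap by $1/3$. A target using $A_v$ alone would need slope about $3/2$ to switch off the wrong siblings, and errors would then grow geometrically along the path.

**The distribution.** Under $\mathcal D_\pi$, the type $i$ is uniform. Independently for each $v$, the entry $\sigma(v)$ equals $\pi(v)_i$ with probability $1/2$, and is *erased* (equal to $\bot$) otherwise.

**Claim 2.** Under $\mathcal D_\pi$ we have $\min_{\mathbb B}F=0$. If $A_{v_m}(\theta)\le\rho/2$, then $F(\theta)\ge1/(180R\sqrt t)$.

**Proof.** Let $\theta^*=\rho\sum_{j=1}^mU(v_j)$, a nonnegative unit vector. We check that every bracket in the loss vanishes at $\theta^*$.

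- If $v$ is on the path, then $G_v(\theta^*)\le\rho$ and $\langle e(v,i,\pi(v)_i),\theta^*\rangle=\rho/\sqrt N$.
- If $v$ is off the path and $v^-$ is on it, then $G_v(\theta^*)\le\frac32(\frac13+\eta)\rho-\frac12\rho-2\eta\rho\le0$.
- If both are off the path, then $G_v(\theta^*)\le\frac32\eta\rho-2\eta\rho\le0$.

In the last two cases we also use $\langle e(v,i,b),\theta^*\rangle\ge0$. Thus $F(\theta^*)=0$.

Now fix $\theta$. Put $a_j=A_{v_j}(\theta)$, $\Delta_0=0$, and $\Delta_j=a_{j-1}-a_j$ for $j\ge1$. Keep only the node $v_j$ in term $j$, and apply Jensen's inequality over the type. This gives
$$F(\theta)\ge\frac1{4\sqrt{mN}}\sum_{j=0}^{m-1}y_j,\qquad y_j=[G_{v_j}(\theta)-a_{j+1}]_+=\big[\Delta_{j+1}-\tfrac12\Delta_j-2\eta\rho\big]_+ .$$
We have $[\Delta_{j+1}]_+\le\frac12[\Delta_j]_++2\eta\rho+y_j$. Summing over $j$,
$$\rho/2\le\rho-a_m\le\sum_{j=1}^m[\Delta_j]_+\le4m\eta\rho+2\sum_jy_j .$$
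So $\sum_jy_j\ge\rho/5$ and $F(\theta)\ge1/(60m\sqrt t)$. Finally, $m\le3R$. ∎

### 4.2 Privacy Analysis

Consider any $(\epsilon,\delta)$-private protocol with $\delta\le1/(40kn)$. Throughout this subsection, fix the types of all examples, with at most $t$ distinct types per client. Until Claim 4, also fix $\pi$. The dataset $D_c$ is then determined by its erasure pattern $\xi_c\in\{0,1\}^{V\times[n]}$. These patterns are independent and have the uniform law $\mu$.

There are finitely many possible datasets, so each message distribution has a density with respect to its average over datasets. Given the data, a transcript prefix $h$ therefore has density $\prod_cL_c(h,D_c)$ with respect to a fixed measure, where $L_c$ is the product of the densities of $c$'s messages. Bayes' rule gives the following.

**Observation 1.** Given $H_r=h$, the patterns $\xi_c$ are independent, with posteriors $\mu_c^h(\xi)\propto L_c(h,D_c(\xi))$. The posterior $\mu_c^h$ depends on the round-$r$ messages only through $c$'s own message. It depends on $\pi$ only through the symbols indexed by $c$'s types.

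Put $\Lambda=(2e^\epsilon)^n$ and
$$u_c(h)=\sum_\xi\big[\mu_c^h(\xi)-\Lambda\mu(\xi)\big]_+ .$$
When $u_c(h)\le1/2$, define the probability distribution $\tilde\mu_c^h=\min\{\mu_c^h,\Lambda\mu\}/(1-u_c(h))$. Let $p(h)$ be the density of the prefix $h$. Let $p^v(h)$ be its density conditional on $v$ being erased in all $kn$ examples. Note that $p^v$ does not depend on $\pi(v)$.

**Definition 3.** A node $v$ is *hidden* at $h$ if $p(h)\le4p^v(h)$. It is *exposed* by client $c$ at $h$ if $u_c(h)\le1/2$ and
$$\tilde\mu_c^h(v\text{ is erased in all }n\text{ examples})<\Big(1-\frac1{2k}\Big)2^{-n}.$$

**Claim 3.**

(a) With probability at least $9/10$, we have $\sum_cu_c(H_r)\le1/2$ for all $r\le R$.

(b) A client exposes at most $M$ nodes at any $h$.

(c) If $\sum_cu_c(h)\le1/2$ and no client exposes $v$ at $h$, then $v$ is hidden at $h$.

**Proof.** (a) Let $P_i$ be the law of $H_R$ given the first $i$ examples of client $c$, and let $p_i$ be its density. The examples are independent, so averaging Definition 2 gives $P_i(A)\le e^\epsilon P_{i-1}(A)+\delta$. For $A=\{p_i>2e^\epsilon p_{i-1}\}$, this implies $P_i(A)\le P_i(A)/2+\delta$, so $P_i(A)\le2\delta$. By Bayes' rule and a union bound over $i$,
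$$\mathbb E\,u_c(H_R)\le\mathbb P\big(\mu_c^{H_R}(\xi_c)>\Lambda\mu(\xi_c)\big)=\mathbb P\big(p_n(H_R)>\Lambda p_0(H_R)\big)\le2n\delta .$$
Posteriors form a martingale in $r$, and $u_c$ is a convex function of the posterior. So $\sum_cu_c(H_r)$ is a nonnegative submartingale. By Doob's inequality, it ever exceeds $1/2$ with probability at most $4kn\delta\le1/10$.

(b) Since $\tilde\mu_c^h\le2\Lambda\mu$, we have $\mathrm{KL}(\tilde\mu_c^h\|\mu)\le(n+1)(\epsilon+1)$. Since $\mu$ is a product over nodes, this divergence is at least the sum of the divergences of the node marginals. By Pinsker's inequality, each exposed node contributes at least $2(2^{-n}/(2k))^2$. The ratio of these two quantities is $M$.

(c) We have $\mu_c^h\ge(1-u_c(h))\tilde\mu_c^h$. By Observation 1, the posterior probability that $v$ is erased everywhere is at least
$$\prod_c(1-u_c(h))\cdot\Big(1-\frac1{2k}\Big)^k2^{-kn}\ge\tfrac14\,2^{-kn}.$$
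By Bayes' rule, this probability equals $2^{-kn}p^v(h)/p(h)$. ∎

**Claim 4.** Let the labels $\pi(v)$ be independent and uniform in $X$. With probability at least $4/5$, the node $v_R$ is hidden at $H_R$.

**Proof.** Fix $r<R$ and a client $c$, whose set of types is $S$. We first show that
$$\mathbb P\big(v_r\text{ is hidden at }H_r,\text{ and }c\text{ exposes }v_{r+1}\text{ at }H_{r+1}\big)\le4M/q^t.\tag{1}$$

The labels at depths less than $r$ determine $v=v_r$. Condition on them and on every other label except $x=\pi(v)$. Then $x$ is uniform and $v_{r+1}=(v,x)$. Write $p_x$ for the resulting density of $H_r$. Let $\varphi(h,x)$ be the probability, given $x$ and $H_r=h$, that $c$ exposes $(v,x)$ after the next round. The conditional probability of the event in (1) is
$$\frac1{|X|}\sum_x\int\mathbf 1\{p_x(h)\le4p^v(h)\}\,p_x(h)\,\varphi(h,x)\,dh\ \le\ \frac4{|X|}\int p^v(h)\sum_x\varphi(h,x)\,dh .$$

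Fix $h$ with $p^v(h)>0$. By Observation 1, the law of $c$'s next message depends on $x$ only through the restriction $x|_S$. The same holds for the set of nodes that $c$ exposes after sending a given message. By Claim 3(b), the sum of $\varphi(h,x)$ over all $x$ with a given restriction is thus at most $M$. There are at most $q^t$ restrictions and $|X|=q^{2t}$, which proves (1).

The root is hidden at $H_0$, since the public coins are independent of the data. Suppose the event of Claim 3(a) holds and none of the $kR$ events in (1) occurs. Then Claim 3(c) shows by induction that $v_r$ is hidden at $H_r$ for every $r\le R$. The failure probability is at most $1/10+4kRM/q^t\le1/5$. ∎

### 4.3 Effect of the Number of Clients

**Theorem 1.** Let $k,n,R\ge1$, $\epsilon\ge0$, $0\le\delta\le1/(40kn)$, and
$$d\ge CR^4\big(n+\log(kR(1+\epsilon))\big).$$
There is a convex 1-Lipschitz loss on $\mathbb R^d$ such that, for every $(\epsilon,\delta)$-private $R$-round protocol, some distribution $\mathcal D$ satisfies
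$$\mathbb P\Big(F(\hat\theta)-\min_{\mathbb B}F\ge\frac1{180R\sqrt n}\Big)\ge\frac23 .$$

**Proof.** Use Section 4.1 with $t=n$ and a uniformly random $\pi$. The dimension suffices because $t\log q=O(n+\log(kR(1+\epsilon)))$.

Condition on the types and, as in Claim 4, on all labels except $x=\pi(v_R)$. Let $w_x$ be the resulting leaf $v_m$. Its parent is $(v_R,x)$, so distinct values of $x$ give leaves that are not siblings. By Claim 1, the Gram matrix of the vectors $U(w_x)$ is nonnegative, with row sums at most $1+\eta|X|\le2\eta|X|$. Hence
$$\sum_xA_{w_x}(\theta)^2\le2\eta|X|\qquad\text{for every }\theta\in\mathbb B .$$
So for each $\theta\in\mathbb B$, the fraction of $x$ with $A_{w_x}(\theta)>\rho/2$ is at most $8\eta m=1/40$.

The output is a function of $H_R$. Where $v_R$ is hidden, the density of $H_R$ is at most $4p^{v_R}$, which does not depend on $x$. Therefore
$$\mathbb P\big(v_R\text{ is hidden at }H_R,\ A_{v_m}(\hat\theta)>\rho/2\big)\le4/40 .$$
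With Claim 4, we get $A_{v_m}(\hat\theta)\le\rho/2$ with probability at least $7/10$. Some fixed $\pi$ attains this probability, and Claim 2 completes the proof. ∎

Theorem 1 limits the utility guarantee in [1, Theorem 3]. DP-SGD with a fixed noise level and number of steps is private at $\delta=1/(40kn)$ with $\epsilon=O(\sqrt{\log 2kn})$, so the theorem applies as $k$ grows. Outputs outside $\mathbb B$ are covered, with half the bound, by using the loss $(\mathcal L+\mathrm{dist}(\cdot,\mathbb B))/2$. Thus, for fixed $n$ and $R$, a guarantee of the form $1-O(1/(l^2k))$ cannot hold for all convex Lipschitz losses unless its hidden constant is exponential in $d$.

**Corollary 1.** Under the assumptions of Theorem 1, the following hold.

(a) Suppose $k\ge9$, the clients may have different distributions, and $F$ is their average risk. Then the lower bound improves to $1/(360R)$.

(b) Let $\alpha$ be the bound in Theorem 1 or in (a). For losses that are also $\beta$-smooth, the bound $\frac12\min\{\alpha,\beta\alpha^2\}$ holds.

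**Proof.** (a) Take $t=1$ and give all examples of client $c$ the type $1+(c\bmod9)$. Claim 4 and the proof of Theorem 1 hold for these fixed types. Each type has weight at least $1/18$ in $F$, so Claim 2 loses at most a factor of two.

(b) Replace $\mathcal L$ by its Moreau envelope $\min_{\theta'}\{\mathcal L(\theta';z)+\frac\beta2\|\theta-\theta'\|^2\}$. The envelope is convex, 1-Lipschitz and $\beta$-smooth, and it lies between $0$ and $\mathcal L$. It is also at least $\psi(\mathcal L(\theta;z))$, where $\psi(a)=\min_{b\ge0}\{[a-b]_++\beta b^2/2\}$. The function $\psi$ is convex and nondecreasing, and $\psi(a)\ge\frac12\min\{a,\beta a^2\}$ for $a\ge0$. Apply Jensen's inequality. ∎

With heterogeneous data, excess risk $\alpha$ therefore needs $\Omega(1/\alpha)$ rounds in high dimension. For $\beta$-smooth losses with $\beta\le1/\alpha$, it needs $\Omega(\sqrt{\beta/\alpha})$ rounds. These match the algorithms of [5] up to logarithms.

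### 4.4 Effect of the Number of Local Epochs

**Theorem 2.** If $k\ge n^2R^2s^2d$, there is an $(\epsilon,\delta)$-private $E$-epoch protocol with $R$ rounds and expected excess risk at most
$$C\Big(\frac1{R\sqrt n}+\frac1{\sqrt{nER}}\Big).$$

The protocol and the full proof are in Appendix A. In outline, each client approximately minimizes its empirical risk plus $\frac\lambda2\|\theta-y\|^2$, where $y$ is the broadcast model, and adds noise once. The server applies momentum. The error is of order $\lambda/R^2+1/(\lambda n)+R/(\lambda nE)$, where the terms come from acceleration, generalization and inexact local training. Optimizing $\lambda$ gives the theorem.

Theorem 1 shows that the first term is necessary. The necessity of the second is classical [25, 9], and we include the argument for completeness.

**Claim 5.** Let $T=ER$ and $d\ge C(nT)^4\log(2knT)$. Every $E$-epoch protocol with $R$ rounds has worst-case expected excess risk $\Omega(1/\sqrt{nT})$.

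**Proof.** Put $J=nT+1$ and $\kappa=1/(2J^{3/2})$. Let $w_1,\dots,w_J$ be independent random sign vectors, normalized to unit length, on disjoint blocks of $\lfloor d/J\rfloor$ coordinates. Give every example the loss
$$f(\theta)=\tfrac12\max\Big\{2\|\theta\|-3,\ \max_{j\le J}\big(\langle w_j,\theta\rangle-j\kappa\big)\Big\}.$$
Assign depth $(r-1)nE+i$ to a client's $i$-th call in round $r$, and depth $J$ to the output.

Simulate the protocol, answering depth-$j$ calls with the pieces of index above $j$ removed. A depth-$j$ point $\theta$ is then independent of $w_j,\dots,w_J$. By Hoeffding's inequality and a union bound, with probability at least $2/3$, every such point of norm at most 3 satisfies $|\langle w_i,\theta\rangle|<\kappa/2$ for all $i\ge j$. At points of larger norm, only the norm term is active.

On this event the removed pieces are inactive at every call, so the simulation is the true execution. Moreover, $f(\hat\theta)\ge-(J+\frac12)\kappa/2\ge-3/(8\sqrt J)$, while $f(-\sum_jw_j/\sqrt J)\le-1/(2\sqrt J)$. ∎

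Substituting $R=T/E$ in Theorems 1 and 2 and using Claim 5 gives the following.

**Corollary 2.** Let $\epsilon\le1$, $0<\delta\le1/(40kn)$, $k\ge n^2T^2s^2d$ and $d\ge C(nT)^4\log(2knT)$. For each $E$ dividing $T$, the minimax expected excess risk of private $E$-epoch protocols with $T/E$ rounds is
$$\Theta\Big(\frac1{\sqrt{nT}}+\frac E{T\sqrt n}\Big).$$

For large $d$, these conditions allow $k$ to range from polynomial to exponential in $d$. In this range, $E=1$ is indeed optimal up to constants, but $\sqrt T$ rounds do as well as $T$. The linear dependence on $E$ suggested in [1] starts at $E\asymp\sqrt T$, and from there on no private protocol can avoid it.

### 4.5 Rounds Needed for the Optimal Risk

If clients solve their local problems exactly, far fewer clients are needed. Let
$$\alpha^*=\frac1{\sqrt{kn}}+\frac{s\sqrt d}{n\sqrt k},$$
which is the optimal rate identified in [4].

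**Theorem 3.** Let $J\ge1$ be an integer, $R=J+\lceil\log_2n\rceil+1$ and $k\ge4R$. There is an $(\epsilon,\delta)$-private $R$-round protocol with expected excess risk $O(\alpha^*+1/(J\sqrt n))$.

The proof is in Appendix B. Taking $J=\lceil1/(\alpha^*\sqrt n)\rceil\le\lceil\sqrt k\rceil$ gives risk $O(\alpha^*)$. Whenever Theorem 1 applies, this number of rounds is optimal up to a constant factor and the additive $\log n$.

## 5 Conclusion

For convex Lipschitz losses in high dimension, example-level privacy imposes an error floor of exact order $1/(R\sqrt n)$. More local computation does not remove it, and neither do exponentially many clients. For a fixed total of $T$ epochs, the number of local epochs that can be used for free is of order $\sqrt T$. We have not determined the best dependence of the dimension on $R$, or the smallest number of clients for which Theorem 2 holds.

## A Proof of Theorem 2

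The notation of the appendices is independent of Sections 4.1–4.3.

It suffices to produce an output in $\mathbb R^d$ that competes with $\theta^*\in\arg\min_{\mathbb B}F$. Indeed, we can run the protocol on $(\mathcal L+\mathrm{dist}(\cdot,\mathbb B))/2$ and project its output onto $\mathbb B$, which at most doubles the excess risk.

**The smoothed objective.** For a dataset $S\sim\mathcal D^n$ with empirical risk $F_S$, put
$$Q_S(u)=F_S(u)+\tfrac\lambda2\|u-y\|^2,\qquad x_S(y)=\arg\min Q_S,\qquad \Phi_\lambda(y)=\mathbb E_S\min Q_S .$$
We write $\Phi=\Phi_\lambda$. As an average of Moreau envelopes, $\Phi$ is convex and $\lambda$-smooth, with $\nabla\Phi(y)=\lambda(y-\mathbb Ex_S(y))$ and $\Phi\le F$.

By strong convexity, replacing one example moves $x_S(y)$ by at most $2/(\lambda n)$. The Efron–Stein inequality and the standard stability argument [26] give
$$\mathrm{Var}\big(\lambda x_S(y)\big)\le\frac2n,\qquad \mathbb E\Big[F(x_S(y))+\tfrac\lambda2\|x_S(y)-y\|^2\Big]\le\Phi(y)+\frac2{\lambda n}.\tag{2}$$
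Here $\mathrm{Var}$ is the expected squared distance from the mean.

**Local training.** From $x_0=y$, a client performs $K$ steps
$$x_j=\frac{j-1}{j+1}\,x_{j-1}+\frac2{j+1}\Big(y-\frac{g_j}\lambda\Big),$$
where $g_j$ is a subgradient at $x_{j-1}$ for a uniformly sampled example of $S$. Let $\bar x$ be the average of $x_1,\dots,x_K$ with weights proportional to $j$. By induction, all these points lie within $1/\lambda$ of $y$. We claim that, for fixed $S$ and every $u$,
$$\mathbb E\Big[Q_S(\bar x)+\tfrac\lambda2\|x_K-u\|^2\Big]\le Q_S(u)+\Delta,\qquad\Delta=\frac{16}{\lambda K}.\tag{3}$$

The point $x_j$ minimizes the quadratic $\langle g_j,x\rangle+\frac\lambda2\|x-y\|^2+\frac{\lambda(j-1)}4\|x-x_{j-1}\|^2$. Put $b_j=\|x_j-x_{j-1}\|$. Convexity and the Lipschitz property give $\mathbb E[F_S(x_j)-F_S(u)]\le\mathbb E[\langle g_j,x_j-u\rangle+2b_j]$. Comparing the quadratic at $x_j$ and at $u$ yields
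$$\mathbb E[Q_S(x_j)-Q_S(u)]\le\mathbb E\Big[\tfrac{\lambda(j-1)}4\|x_{j-1}-u\|^2-\tfrac{\lambda(j+1)}4\|x_j-u\|^2+2b_j-\tfrac{\lambda(j-1)}4b_j^2\Big].$$
The last two terms sum to at most $8/(\lambda j)$. For $j=1$ this follows from $b_1\le1/\lambda$, and for $j\ge2$ by maximizing over $b_j$. Multiply by $j$, sum, divide by $K(K+1)/2$, and use the convexity of $Q_S$. This proves (3).

If the client instead takes $K=n$ steps and uses each example once, then $g_j$ is an unbiased subgradient of $F$. The same proof, followed by (2), gives
$$\mathbb EF(\bar x)\le\min_u\Big\{F(u)+\tfrac\lambda2\|u-y\|^2\Big\}+\frac{16}{\lambda n}\le\Phi(y)+\frac{18}{\lambda n}.\tag{4}$$

**An inexact gradient.** Take $K=nE$ and let $g=\mathbb E[\lambda(y-x_K)]$, averaging over $S$ as well. For all $z$,
$$-\Delta\le\Phi(z)-\Phi(y)-\langle g,z-y\rangle\le\lambda\|z-y\|^2+\Delta.\tag{5}$$

For the left inequality, apply (3) with $u=x_S(z)$ and average over $S$. Use $\mathbb EQ_S(\bar x)\ge\Phi(y)$ and the identity
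$$\|x_K-u\|^2-\|u-y\|^2+\|u-z\|^2=2\langle y-x_K,z-y\rangle+\|u-x_K-z+y\|^2 .$$

For the right inequality, (3) with $u=x_S(y)$ gives $\mathbb E\|x_K-x_S(y)\|^2\le2\Delta/\lambda$. Hence $\|g-\nabla\Phi(y)\|^2\le2\lambda\Delta$, and smoothness together with Young's inequality gives the claim. The same estimate and (2) show that
$$\mathrm{Var}(\lambda x_K)\le4\lambda\Delta+4/n\le68/n .$$

**Server momentum.** Suppose that at $y_r$ the server obtains an estimate $\hat g_r$ whose conditional mean $g$ satisfies (5) and whose conditional variance is at most $\varsigma^2$. For a horizon $J\ge1$, put
$$h=\min\Big\{\frac1{4\lambda},\frac1{\varsigma J^{3/2}}\Big\},\qquad a_r=hr,\qquad A_r=\frac{hr(r+1)}2 .$$
Starting from $p_0=z_0=0$, iterate
$$y_r=\frac{A_{r-1}p_{r-1}+a_rz_{r-1}}{A_r},\qquad z_r=z_{r-1}-a_r\hat g_r,\qquad p_r=y_r-\frac{a_r^2}{A_r}\hat g_r.\tag{6}$$
We have $a_r^2/A_r\le1/(2\lambda)$. Conditionally on the past, the two sides of (5) and an expansion of the square give
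$$A_r\mathbb E\Phi(p_r)\le A_r\Phi(y_r)-\tfrac{a_r^2}2(\|g\|^2-\varsigma^2)+A_r\Delta,$$
$$A_r\Phi(y_r)\le A_{r-1}\Phi(p_{r-1})+a_r\Phi(\theta^*)+a_r\langle g,z_{r-1}-\theta^*\rangle+A_r\Delta,$$
$$\tfrac12\mathbb E\|z_r-\theta^*\|^2\le\tfrac12\|z_{r-1}-\theta^*\|^2-a_r\langle g,z_{r-1}-\theta^*\rangle+\tfrac{a_r^2}2(\|g\|^2+\varsigma^2).$$
Adding these, the potential $A_r(\Phi(p_r)-\Phi(\theta^*))+\frac12\|z_r-\theta^*\|^2$ grows in expectation by at most $a_r^2\varsigma^2+2A_r\Delta$ in step $r$. Since $\Phi(\theta^*)\le F(\theta^*)$,
$$\mathbb E\Phi(p_J)-F(\theta^*)\le\frac1{hJ^2}+hJ\varsigma^2+2J\Delta\le\frac{4\lambda}{J^2}+\frac{2\varsigma}{\sqrt J}+2J\Delta.\tag{7}$$

**The protocol.** Set $\lambda=R\sqrt{(1+R/E)/n}$ and $J=R-1$. Each round uses $k'=\lfloor k/R\rfloor$ clients that have not spoken before.

1. In round $r\le J$, each client runs $nE$ local steps from $y_r$ and sends $\lambda(y_r-x_K)+\mathcal N(0,4s^2I)$. The server averages the messages to get $\hat g_r$ and applies (6).
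2. In round $R$, each client makes one pass over its data from $p_J$ and sends $\bar x+\mathcal N(0,4s^2\lambda^{-2}I)$. The server outputs the average.

The two kinds of message have sensitivity at most $2$ and $2/\lambda$. Each client speaks once, so the protocol is $(\epsilon,\delta)$-private.

Since $k'\ge n^2Rs^2d/2$, the variance of $\hat g_r$ is at most $(68/n+4s^2d)/k'\le144/(n^2R)=:\varsigma^2$. The noise in the output has expected norm at most $2s\sqrt d/(\lambda\sqrt{k'})\le3/(\lambda n)$. For $R\ge2$, convexity, (4) and (7) bound the expected excess risk by
$$\frac{4\lambda}{J^2}+\frac{24}{n\sqrt{RJ}}+\frac{32J}{\lambda nE}+\frac{21}{\lambda n}=O\Big(\frac1{R\sqrt n}+\frac1{\sqrt{nER}}\Big).$$
For $R=1$, replace (7) by $\Phi(0)\le F(\theta^*)+\lambda/2$. ∎

## B Proof of Theorem 3

Put $\nu=s\sqrt d/(n\sqrt k)\le\alpha^*$, $\lambda=J/\sqrt n+\nu$ and $L=\lceil\log_2n\rceil$. Again, each client speaks at most once.

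**Acceleration.** In each of the first $J$ rounds, $\lfloor k/(2J)\rfloor$ new clients send $\lambda(y_r-x_S(y_r))$ with Gaussian noise calibrated to sensitivity $2/n$. The server applies (6). Now (5) holds with $\Delta=0$, and by (2) we may take $\varsigma^2=(4J/k)(2/n+4s^2d/n^2)$. So (7) gives
$$\mathbb E\Phi_\lambda(p_J)-F(\theta^*)=O\big(\alpha^*+1/(J\sqrt n)\big).$$

**Localization.** Set $w_0=p_J$. For $i=0,\dots,L$, use $\lceil k/2^{i+3}\rceil$ new clients, which is at most $k/2$ in total. Each computes $x_S(w_i)$ with parameter $\lambda_i=4^i\lambda$, and sends it with Gaussian noise calibrated to sensitivity $2/(\lambda_in)$. Write the average message as $w_{i+1}=\bar w_i+\zeta_i$, where $\zeta_i$ is the average noise. Then $\mathbb E\|\zeta_i\|^2\le2^{i+5}\nu^2/\lambda_i^2$. The server outputs $w_{L+1}$.

By convexity and (2),
$$\mathbb EF(\bar w_i)\le\mathbb E\Phi_{\lambda_i}(w_i)+\frac2{\lambda_in}.$$
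For $i\ge1$, the definition of $\Phi_{\lambda_i}$ gives $\Phi_{\lambda_i}(w_i)\le F(\bar w_{i-1})+\frac{\lambda_i}2\|\zeta_{i-1}\|^2$. The last term has mean at most $2^{7-i}\nu^2/\lambda$. Chaining these inequalities,
$$\mathbb EF(w_{L+1})\le\mathbb E\Phi_\lambda(p_J)+\frac3{\lambda n}+\frac{128\nu^2}\lambda+\mathbb E\|\zeta_L\| .$$
The last three terms are at most $3/(J\sqrt n)$, $128\nu$ and $6\nu$, because $\lambda\ge J/\sqrt n$, $\lambda\ge\nu$ and $2^L\ge n$. ∎
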